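\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ein}{e^{\rm in}}
\newcommand{\eout}{e^{\rm out}}
\newcommand{\cin}{c^{\rm in}}
\newcommand{\cout}{c^{\rm out}}
\newcommand{\cO}{{\cal O}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dep}{depth}

\begin{document}

\title{\bf Solving convex isotonic regression with generalized order restrictions in optimal $\cO(n\log n)$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of exact convex isotonic regression with generalized order restrictions on a directed tree with $n$ nodes. Chen, Li and Su solved this problem in $\cO(n^3)$ time, assuming that any sum of the losses can be minimized in one step. We give a deterministic algorithm that takes $\cO(n\log n)$ time even when such a minimization is charged the number of losses in the sum. A randomized variant minimizes sums with only $\cO(n)$ terms in total, in expectation. We prove a matching $\Omega(n\log n)$ lower bound in this cost model, which holds for randomized algorithms and already for ordinary isotonic regression on a chain. The deterministic upper bound extends to nonsmooth convex losses and to graphs of bounded treewidth.
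\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a directed tree with $n$ nodes. This paper concerns the problem
\begin{equation}
\label{prob:main}
\min_{x\in\Re^{V}} \; \sum_{i \in V} f_i(x_i) + \sum_{(i,j) \in E} \lambda_{i,j} (x_i - x_{j})_{+} + \sum_{(i,j) \in E} \mu_{i,j} (x_{j} - x_{i})_{+},
\end{equation}
in which the losses $f_i:\Re\to\Re$ are convex, the weights $\lambda_{i,j},\mu_{i,j}$ lie in $[0,+\infty]$, and $(t)_+=\max\{t,0\}$. An infinite weight stands for a hard constraint. For instance, $\lambda_{i,j}=+\infty$ means $x_i\le x_j$.

Several familiar models are instances of \eqref{prob:main}. Symmetric weights give total variation on a tree \cite{KPR}. When $G$ is a chain, one obtains generalized nearly isotonic optimization \cite{YCL}, which contains nearly isotonic regression \cite{THT} and the classical problem
\begin{equation}
\label{prob:iso}
\min_{x\in\Re^n}\;\Big\{\sum_{i=1}^n f_i(x_i)\;\Big|\;x_1\le x_2\le\cdots\le x_n\Big\}.
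\end{equation}

Chen, Li and Su \cite{CLS} solved \eqref{prob:main} for all differentiable strongly convex losses by an active-set method with running time $\cO(n^3)$. For such losses, an exact method needs a routine for the univariate equations
\begin{equation}
\label{eq:block}
\sum_{i\in B}f_i'(t)=\gamma,\qquad B\subseteq V.
\end{equation}
Indeed, every coordinate of the solution is the root of an equation of this form; see \cite{CG} for recent min-max formulas in terms of these roots. In \cite{CLS}, solving \eqref{eq:block} counts as one step. This is accurate when a sum of losses has a description of constant size, as it does for least squares. For losses such as $\log\cosh(t-y_i)+\epsilon t^2$, however, even the direct evaluation of the sum takes $|B|$ steps. We therefore charge $|B|$ for solving \eqref{eq:block}. Any upper bound in this model also holds in the model of \cite{CLS}.

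Near-linear algorithms are known for special losses. For hard constraints on trees, $\cO(n\log n)$ algorithms covering least squares were given by Jackson and Roundy \cite{JR} and by Pardalos and Xue \cite{PX}. Kolmogorov, Pock and Rolinek \cite{KPR} obtained $\cO(n\log n)$ time for total variation on a tree, including asymmetric weights, when each loss is piecewise quadratic with $\cO(1)$ pieces. Their message passing would keep this bound for other losses if sums and differences of losses could be formed, evaluated and minimized at unit cost. When the terms are paid for, it handles $\cO(n)$ sums of up to $n$ terms each, which gives only a quadratic bound. The same is true of the pool-adjacent-violators algorithm (PAVA) \cite{Ayer} and of its extensions to convex losses \cite{BCU,YX}.

A second group of methods uses thresholds. Hochbaum \cite{H01} showed that one minimum cut determines which coordinates of the solution exceed a given number; see also \cite{HQ}. On a tree this cut takes linear time. Bisection then reaches accuracy $\epsilon$ on a range of length $U$ in $\cO(n\log(U/\epsilon))$ time, as in the scaling algorithm of Ahuja and Orlin \cite{AO} for \eqref{prob:iso}, but it does not return the exact solution. Recursive partitioning \cite{LR} takes its thresholds from \eqref{eq:block} and is exact, but its recursion can have linear depth. We know of no earlier exact algorithm for \eqref{prob:main} with general losses and cost $\cO(n\log n)$ in our model, and of no superlinear lower bound for algorithms that may solve \eqref{eq:block}.

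In this paper we show that the complexity of \eqref{prob:main} is $\Theta(n\log n)$.
\begin{enumerate}[(i)]
\item Under the assumption of \cite{CLS} on the losses, a deterministic algorithm solves \eqref{prob:main} at cost $\cO(n\log n)$. A randomized variant has the same expected cost, and the equations \eqref{eq:block} that it solves have $\cO(n)$ terms in total, in expectation (Theorem \ref{thm:main}).
\item Every randomized algorithm needs expected cost $\Omega(n\log n)$, already for \eqref{prob:iso}. This remains true if it may also use function values, weighted sums and proximal maps (Theorem \ref{thm:lower}). Thus no algorithm extends the linear running time of the least squares PAVA to black-box convex losses.
\item The deterministic bound $\cO(n\log n)$ holds for all convex level-bounded losses and on all graphs of bounded treewidth (Theorem \ref{thm:tw}).
\end{enumerate}
The gain on trees concerns general losses. For the piecewise quadratic losses of \cite{KPR}, our bound equals theirs.

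Our algorithm combines Hochbaum's threshold step with the pairing and median idea of Megiddo \cite{Meg} and Dyer \cite{Dyer}, applied to leaves and paths as in tree contraction \cite{MR}. Medians of breakpoints already serve as thresholds for piecewise linear losses \cite{KPR}. General losses have no breakpoints, and we use instead certain local critical values, each of which can rule out one strict inequality between neighbors. Result (iii) uses the weighting device of Cole \cite{Cole}. Parametric search on graphs of bounded treewidth was studied in \cite{FS} for locating one parameter value, whereas we must locate up to $n$ of them.

Section \ref{sec:pre} fixes the cost model and recalls the threshold step. Section \ref{sec:alg} presents the algorithm for trees, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:tw} treats nonsmooth losses and bounded treewidth, and Section \ref{sec:conclusion} concludes. A small instance is worked out in the Appendix.

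\section{Preliminaries}
\label{sec:pre}
We first remove the orientation of $G$. Each edge $(i,j)\in E$ carries two {\it arcs}, $(i,j)$ and $(j,i)$, with weights $c_{i,j}=\lambda_{i,j}$ and $c_{j,i}=\mu_{i,j}$. An arc is {\it finite} if its weight is finite. The objective of \eqref{prob:main} becomes
\[
F(x)=\sum_{i\in V}f_i(x_i)+\sum_{\text{arcs }(i,j)}c_{i,j}(x_i-x_j)_+ .
\]
Sections \ref{sec:alg} and \ref{sec:lower} use the following assumption, which is the one made in \cite{CLS}. It implies that the solution is unique.

\begin{assumption}
\label{ass:smooth}
All the losses $f_i$ are strongly convex and differentiable.
\end{assumption}

Throughout, $f_i'$ denotes the right derivative, which is nondecreasing and right-continuous for any convex $f_i$. An algorithm accesses the losses in two ways.
\begin{itemize}
\item A {\it derivative query} returns $f_i'(t)$ for given $i\in V$ and $t\in\Re$, at cost $1$.
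\item A {\it block query} returns, for a nonempty $B\subseteq V$ and $\gamma\in\Re$, the number
\[
\rho(B,\gamma):=\inf\Big\{t\in\Re \;\Big|\; \sum_{i\in B}f_i'(t)\ge\gamma\Big\}\in[-\infty,+\infty],
\]
at cost $|B|$. Under Assumption \ref{ass:smooth}, this is the unique root of \eqref{eq:block}.
\end{itemize}
Arithmetic operations, comparisons and memory accesses cost $1$ each.

For $t\in\Re$ and $S\subseteq V$, let $C(S)$ be the total weight of the arcs leaving $S$, and put
\[
\Gamma_t(S):=\sum_{i\in S}f_i'(t)+C(S).
\]
The cut function $C$ is submodular and the derivatives are nondecreasing. Hence
\begin{equation}
\label{eq:submod}
\Gamma_s(X\cup Y)+\Gamma_t(X\cap Y)\le\Gamma_s(X)+\Gamma_t(Y),\qquad \forall\, s\le t,\quad X,Y\subseteq V.
\end{equation}
Taking $s=t$ shows that $\Gamma_t$ has a smallest minimizer, which we denote by $S_t$. The next lemma is the threshold theorem of \cite{H01}. We include a proof of the form that we need, which is valid on any graph.

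\begin{lemma}
\label{lem:level}
Let every $f_i$ be convex and level-bounded. Then $F$ has a coordinatewise smallest minimizer $x^*$, and $S_t=\{i\mid x_i^*>t\}$ for all $t\in\Re$.
\end{lemma}
\begin{proof}
For $s\le t$, \eqref{eq:submod} shows that $S_s\cap S_t$ minimizes $\Gamma_t$, so $S_t\subseteq S_s$. Thus $S_{t'}$ is a fixed subset of $S_t$ for all $t'>t$ close to $t$. By right-continuity this subset minimizes $\Gamma_t$, so it equals $S_t$. By level-boundedness, $S_t=V$ for very negative $t$ and $S_t=\emptyset$ for large $t$. Hence $x_i^*:=\sup\{t\mid i\in S_t\}$ is finite and $S_t=\{i\mid x_i^*>t\}$.

For any $x$, and any $t_0$ below all coordinates of $x$ and $x^*$, we have
\[
F(x)=\sum_{i\in V}f_i(t_0)+\int_{t_0}^\infty\Gamma_t(\{i\mid x_i>t\})\,dt .
\]
So $x^*$ minimizes $F$. If $x$ is another minimizer, then for almost every $t>t_0$ the set $\{i\mid x_i>t\}$ minimizes $\Gamma_t$ and thus contains $S_t$. This gives $x\ge x^*$.
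\end{proof}

On a tree, $S_t$ is found by the usual dynamic program; see, e.g., \cite{KPR}.

\begin{lemma}
\label{lem:dp}
Let $G$ be a tree and let Assumption \ref{ass:smooth} hold. Given the numbers $f_i'(t)$, $i\in V$, the signs of all the differences $x_i^*-t$ can be found in $\cO(n)$ operations.
\end{lemma}
\begin{proof}
Root the tree and compute, from the leaves upward,
\[
\Delta_i=f_i'(t)+\sum_{j\text{ a child of }i}\min\{\max\{\Delta_j,-c_{j,i}\},c_{i,j}\}.
\]
By induction, $\Delta_i$ is the minimum of $\Gamma_t$ on the subtree of $i$ with $i$ included, minus the minimum with $i$ excluded. So the root lies in $S_t$ exactly when its value is negative. A child $j$ of a node $i\in S_t$ lies in $S_t$ exactly when $\Delta_j<c_{i,j}$, and a child $j$ of a node $i\notin S_t$ does so exactly when $\Delta_j<-c_{j,i}$. By Lemma \ref{lem:level}, this gives $\{i\mid x_i^*>t\}$. The problem with losses $f_i(-\,\cdot)$ and reversed arcs has the unique solution $-x^*$, and the same procedure at $-t$ gives $\{i\mid x_i^*<t\}$.
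\end{proof}

\section{A prune-and-search algorithm for solving problem \eqref{prob:main}}
\label{sec:alg}
In this section $G$ is a tree and Assumption \ref{ass:smooth} holds. A {\it reduced problem} is an instance of \eqref{prob:main} on a tree $T$ with the following properties. Its nodes $u$ correspond to disjoint nonempty sets $B_u\subseteq V$. Its losses have the form
\[
\hat f_u(t)=\sum_{i\in B_u}f_i(t)+\beta_u t,\qquad \beta_u\in\Re.
\]
Finally, its solution $y$ satisfies $y_u=x_i^*$ for all $u$ and all $i\in B_u$. We write $\vol(T)=\sum_u|B_u|$, and we let $\phi(T)$ be the number of finite arcs of $T$.

An edge with two infinite arcs forces its ends to be equal. We {\it contract} such an edge by uniting the two sets and adding the two losses. A reduced problem is {\it proper} if it has no such edge. If $T$ is proper and has $m$ nodes, then
\begin{equation}
\label{eq:phi}
m-1\le\phi(T)\le 2(m-1).
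\end{equation}

A threshold divides a reduced problem into smaller ones, but their volumes may be very unequal. We make no attempt to balance the volumes. Instead, we choose the threshold so that $\phi$ drops by a constant factor in every part. Algorithm \ref{alg:main} gives the resulting prune-and-search recursive approach (PSRA). It is first called on $G$, with $B_i=\{i\}$ and $\beta_i=0$, after all possible contractions. Tests and the {\it split} subroutine are defined in the next two subsections.

\begin{algorithm}[htbp]
\caption{PSRA$(T)$, for a proper reduced problem $T$}
\label{alg:main}
\begin{algorithmic}[1]
\If{$T$ has a single node $u$}
\State set $x_i^*=\rho(B_u,-\beta_u)$ for all $i\in B_u$, and {\bf return}
\EndIf
\State construct the family $\cal T$ of tests given by Lemma \ref{lem:many}
\State let $\alpha$ be a median of their critical values \label{line:alpha}
\For{each $T'$ returned by {\it split}$(T,{\cal T},\alpha)$}
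\State call PSRA$(T')$
\EndFor
\end{algorithmic}
\end{algorithm}

In the {\it randomized} PSRA, line \ref{line:alpha} draws one test uniformly from $\cal T$ and takes its critical value as $\alpha$. The other critical values are not computed.

\subsection{Tests and their critical values}
A {\it test} in $T$ consists of a nonempty set $P$ of nodes, a finite arc $\ein$ entering $P$, and a finite arc $\eout$ leaving $P$. One of the two arcs may be absent. We require that every edge with exactly one end in $P$ carries exactly one of these arcs. The {\it edges of the test} are all the edges with at least one end in $P$. Let $\cin$ and $\cout$ be the weights of the two arcs, an absent arc having weight $0$. The {\it critical value} of the test is the root $\theta$ of
\begin{equation}
\label{eq:critical}
\sum_{u\in P}\hat f_u'(\theta)=\cin-\cout .
\end{equation}
It is obtained by one block query of cost $\sum_{u\in P}|B_u|$.

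Call an arc $(u,v)$ {\it idle} if the solution $y$ satisfies $y_u\le y_v$. Raising the weights of idle arcs to $+\infty$ does not change the solution, because the objective stays the same at $y$ and does not decrease elsewhere.

\begin{lemma}
\label{lem:test}
For a test with critical value $\theta$, the following statements hold.
\begin{enumerate}[(a)]
\item If $y_u<\theta$ for all $u\in P$, then $\ein$ is present and idle.
\item If $y_u>\theta$ for all $u\in P$, then $\eout$ is present and idle.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $\ein$ is absent or not idle. Add a small $\epsilon>0$ to $y_u$ for every $u\in P$. The penalties on edges inside $P$ do not change. The penalty on the edge of $\ein$, if any, falls by exactly $\cin\epsilon$, and that on the edge of $\eout$, if any, rises by at most $\cout\epsilon$. The directional derivative of the objective is thus at most
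\[
\sum_{u\in P}\hat f_u'(y_u)-\cin+\cout<\sum_{u\in P}\hat f_u'(\theta)-\cin+\cout=0,
\]
which contradicts the optimality of $y$.

(b) If $\eout$ is absent or not idle, subtract $\epsilon$ on $P$ instead. The directional derivative is at most $-\sum_{u\in P}\hat f_u'(y_u)+\cin-\cout<0$, again a contradiction.
\end{proof}

\begin{lemma}
\label{lem:many}
Let $T$ be proper with $m\ge2$ nodes. In $\cO(m)$ operations one can construct a family $\cal T$ of at least $\phi(T)/10$ tests whose edge sets are pairwise disjoint. Their sets $P$ are pairwise disjoint as well.
\end{lemma}
\begin{proof}
A leaf, together with one finite arc of its edge, is a test. For $m=2$, one such test suffices. Let $m\ge3$ and let $T$ have $\ell$ leaves. We take one test at each leaf.

The edges of $T$ split into at most $2\ell-3$ maximal paths whose inner nodes have degree two. Remove the leaf edges from these paths. Cut what remains of each path into triples of consecutive edges, with at most two edges left over. Every edge has a finite arc, so two edges of each triple have finite arcs pointing the same way along the path. These two arcs and the one or two nodes between them form a test whose edges lie in the triple.

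If there are $k$ triples, then $m-1\le\ell+3k+2(2\ell-3)\le5(\ell+k)$. By \eqref{eq:phi}, we have $\ell+k\ge\phi(T)/10$ tests. Finally, two tests whose sets $P$ shared a node would share an edge.
\end{proof}

\subsection{The \textit{split} subroutine}
Given $T$, $\cal T$ and a threshold $\alpha$, the subroutine takes four steps.
\begin{enumerate}[1.]
\item Evaluate all $\hat f_u'(\alpha)$, and use Lemma \ref{lem:dp} to find the sign of every $y_u-\alpha$. If $y_u=\alpha$, set $x_i^*=\alpha$ for all $i\in B_u$.
\item Delete every edge whose ends have different signs. If its ends are $u,v$ with $y_u>y_v$, add $c_{u,v}$ to $\beta_u$ and subtract it from $\beta_v$. Discard the nodes with $y_u=\alpha$. Call a remaining component {\it high} if $y>\alpha$ on it, and {\it low} otherwise.
\item For every test with $\theta\le\alpha$ whose edges all lie in a high component, raise the weight of $\eout$ to $+\infty$. For every test with $\theta\ge\alpha$ whose edges all lie in a low component, do the same for $\ein$.
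\item Contract all edges with two infinite arcs, and return the components.
\end{enumerate}
Step 3 does not need the critical values themselves. By \eqref{eq:critical}, the sign of $\alpha-\theta$ is that of $\sum_{u\in P}\hat f_u'(\alpha)-\cin+\cout$, which is available from step 1.

\begin{proposition}
\label{prop:split}
The {\it split} subroutine costs $\cO(\vol(T))$ and makes no block query. It returns proper reduced problems on disjoint subsets of $V$. If at least $k$ tests have $\theta\le\alpha$ and at least $k$ tests have $\theta\ge\alpha$, then each returned problem $T'$ satisfies $\phi(T')\le\phi(T)-k$.
\end{proposition}
\begin{proof}
The cost follows from Lemma \ref{lem:dp} and the disjointness of the tests. In step 2, $c_{u,v}$ is finite because the objective is finite at $y$. Near $y$, the penalty on the deleted edge is exactly the linear term that we add to the losses. So $y$ is a local minimizer of the new objective and, by strong convexity, its unique minimizer. The new objective separates over the components, so each of them is a reduced problem. By Lemma \ref{lem:test}, applied to $T$, the arcs in step 3 are present and idle. Hence steps 3 and 4 preserve the solution too.

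Consider a high component and a test with $\theta\le\alpha$. If some edge of the test is not in the component, the component lacks the finite arcs of that edge, and there is at least one. Otherwise, step 3 makes a finite arc of the test infinite. The tests have disjoint edge sets, so the component has lost at least $k$ finite arcs of $T$. For a low component, use the tests with $\theta\ge\alpha$.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}
\label{thm:main}
Let $G$ be a directed tree with $n\ge2$ nodes, and let Assumption \ref{ass:smooth} hold.
\begin{enumerate}[(a)]
\item The PSRA returns the exact solution of \eqref{prob:main} at total cost $\cO(n\log n)$.
\item The randomized PSRA always returns the exact solution. Its expected total cost is $\cO(n\log n)$, and the expected sum of $|B|$ over all its block queries is $\cO(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
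In both versions $\alpha$ is a critical value, so Proposition \ref{prop:split} applies with $k\ge1$. This proves termination and correctness. Apart from its recursive calls, a call on $T$ costs $\cO(\vol(T))$, since the sets $P$ are disjoint and a median is found in linear time \cite{BFPRT}. The calls at any one depth have total volume at most $n$.

(a) For the median we may take $k=|{\cal T}|/2\ge\phi(T)/20$. Thus $\phi(T')\le\frac{19}{20}\phi(T)$. Initially $\phi<2n$, and a proper problem with $\phi=0$ has one node. So the recursion has depth $\cO(\log n)$.

(b) Sort the tests by critical value. With probability at least $1/2$, the chosen test has rank at least $|{\cal T}|/4$ from both ends. In that case every $T'$ satisfies $\phi(T')\le\phi(T)/q$, where $q=40/39$. Fix $i\in V$ and follow the calls that contain $i$. For each integer $j\ge0$, the expected number of these calls with $q^j\le\phi<q^{j+1}$ is at most $2$. Hence $i$ lies in $\cO(\log n)$ calls in expectation, which gives the bound on the total cost.

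A call with $\phi(T)\ge1$ makes one block query. As the sets $P$ are disjoint, its expected size given $T$ is at most $\vol(T)/|{\cal T}|\le10\vol(T)/\phi(T)$. Charge $10/\phi(T)$ to each original node in $T$. The expected total charge to $i$ is at most $20\sum_{j\ge0}q^{-j}=800$. The calls on single nodes add queries of total size at most $n$.
\end{proof}

\begin{remark}
Suppose that solving \eqref{eq:block} really takes $R|B|$ operations, where $R$ accounts for an iterative root finder. The randomized PSRA then takes $\cO(n\log n+nR)$ expected operations. The second term is the cost of computing $x^*$ block by block when the optimal active set is already known.
\end{remark}

\section{A matching lower bound}
\label{sec:lower}
We prove the lower bound for a more generous oracle. A {\it query} names a nonempty set $B\subseteq V$ and determines a {\it point} $t$ in one of two ways. Either it gives $t$ explicitly, or it gives numbers $w_i>0$ $(i\in B)$, $\kappa\ge0$ and $\gamma\in\Re$, and $t$ is the minimizer of
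\begin{equation}
\label{eq:strong}
\sum_{i\in B}w_if_i(t)+\frac{\kappa}{2}t^2-\gamma t .
\end{equation}
The oracle returns $t$ and the values $f_i(t),f_i'(t)$ for all $i\in B$, at cost $|B|$. All other computation is free. Derivative queries and block queries are special cases.

As in classical lower bounds for convex minimization \cite{NY}, the solution will be hidden in nested intervals. Here the choice of each interval is written into a single random loss, and finding that loss costs about $n$. The main point is that an exact minimization over many losses is unlikely to pass through many intervals at once.

\subsection{The hard instances}
Let $n\ge16$, $L=\lfloor\log_8(n/2)\rfloor$, $m=8^L$ and $M=n-m\ge n/2$. Fix a $C^2$ function $\Psi$ that vanishes outside $(-\frac1{10},\frac1{10})$ and has $\Psi'=1$ on $[-\frac1{20},\frac1{20}]$. Put $A=\max|\Psi''|\ge1$ and $\delta=1/(512An)$, and define
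\[
\omega(d)=256-2^{8-d},\qquad d=0,1,\ldots,7.
\]

An instance is specified by digits $d_1,\ldots,d_L\in\{0,\ldots,7\}$ and nodes $i_1,\ldots,i_L\in\{m+1,\ldots,n\}$. For $0\le\ell\le L$, let $s_\ell=\sum_{k=1}^{\ell}d_k\delta^k$. Let $I_\ell$ and $J_\ell$ be the closed intervals with center $s_\ell$ and radii $\delta^\ell/10$ and $\delta^\ell/20$, respectively. Given the earlier digits, the eight possible intervals $I_\ell$ are disjoint and lie in $J_{\ell-1}$. For $1\le\ell\le L$, set
\[
p_\ell(t)=n\,\omega(d_\ell)\,\delta^{2\ell-1}\,\Psi\Big(\frac{t-s_{\ell-1}}{\delta^{\ell-1}}\Big).
\]
Then $p_\ell$ and $p_\ell'$ vanish outside $I_{\ell-1}$, and
\begin{equation}
\label{eq:core}
p_\ell'(t)=n\,\omega(d_\ell)\,\delta^\ell,\qquad\forall\,t\in J_{\ell-1}.
\end{equation}
Moreover, $|p_\ell''|\le256n\delta A=\frac12$, and $p_\ell''$ vanishes outside $I_{\ell-1}\setminus J_{\ell-1}$. These sets are disjoint for different $\ell$. Hence the losses
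\begin{equation}
\label{eq:hidden}
f_i(t)=\frac12t^2+t-\sum_{\ell:\,i_\ell=i}p_\ell(t),\qquad m<i\le n,
\end{equation}
satisfy Assumption \ref{ass:smooth}.

The first $m$ losses are the same in all instances. List the $m$ digit strings in lexicographic order. For the $j$-th string, put
\[
a_j=\sum_{\ell=1}^L d_\ell\delta^\ell,\qquad u_j=n\sum_{\ell=1}^L\omega(d_\ell)\delta^\ell .
\]
Then $a_j\ge0$ and $0\le u_j\le\frac12$. Both $d$ and $\omega(d)-d$ are strictly increasing functions of $d$ with integer values in $[0,247]$, and $\delta\le1/512$. So both $a_j$ and $u_j-na_j$ increase strictly with $j$. Define $b_m,\ldots,b_1$ successively by
\begin{equation}
\label{eq:balance}
\sum_{k=j}^m(b_k-a_j)=M(a_j+1)-u_j,\qquad 1\le j\le m.
\end{equation}
Then $b_m>a_m$. For $j<m$, subtracting consecutive equations gives
\[
b_j-a_j=(u_{j+1}-u_j)-(n-j)(a_{j+1}-a_j)>0 .
\]
We set
\begin{equation}
\label{eq:public}
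f_j(t)=\frac12(t-b_j)^2+\frac K2(t-a_j)_+^2,\qquad 1\le j\le m.
\end{equation}
These losses satisfy Assumption \ref{ass:smooth}, and their derivatives are convex. The minimizer of $f_j$ is $z_j=a_j+(b_j-a_j)/(K+1)$. We fix $K>0$ so large that $z_j\le a_{j+1}$ for all $j<m$.

\begin{lemma}
\label{lem:solution}
The solution of \eqref{prob:iso} with the losses \eqref{eq:hidden} and \eqref{eq:public} has $x_n^*=s_L$.
\end{lemma}
\begin{proof}
Let $s_L=a_j$. Put $x_k=z_k$ for $k<j$ and $x_k=a_j$ for $j\le k\le n$. This vector is feasible. The numbers $f_k'(x_k)$ are zero for $k<j$, and they equal $a_j-b_k<0$ for $j\le k\le m$. Since $a_j\in J_{\ell-1}$ for all $\ell$, \eqref{eq:core} shows that for $k>m$ they are positive and have sum $M(a_j+1)-u_j$. By \eqref{eq:balance}, all $n$ numbers add up to zero. Hence the multipliers $\nu_k=-\sum_{i\le k}f_i'(x_i)$ of the constraints $x_k\le x_{k+1}$ are nonnegative, and they vanish for $k<j$. So $x$ satisfies the Karush-Kuhn-Tucker conditions.
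\end{proof}

\subsection{The cost of locating the solution}
Choose all $d_\ell$ and $i_\ell$ independently and uniformly. Let $\Pi_\ell$ be the instance in which only $p_1,\ldots,p_\ell$ are kept in \eqref{eq:hidden}. It belongs to our family because $\omega(0)=0$, and $\Pi_L$ is the random instance itself.

Fix a deterministic algorithm, and stop each of its runs just before its cost would exceed $Q:=ML/8$. In a run, let $B_r$ and $t_r$ be the set and the point of the $r$-th query, and let $\tau_r=|B_1|+\cdots+|B_r|$. Using the run on $\Pi_\ell$, define
\[
W_\ell=\sum_{r:\,t_r\in I_\ell}|B_r|\,e^{-4\tau_r/M}.
\]
Thus $W_\ell$ counts the accesses made inside $I_\ell$, with late ones discounted. In every run and for every index $h\ge0$, where $\tau_0=0$, we have
\begin{equation}
\label{eq:tail}
\sum_{r>h}|B_r|\,e^{-4\tau_r/M}\le\int_{\tau_h}^\infty e^{-4s/M}\,ds=\frac M4\,e^{-4\tau_h/M}.
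\end{equation}

\begin{proposition}
\label{prop:decay}
For $0\le\ell\le L$, we have $\mathbb E\,W_\ell\le2^{-\ell}M/4$.
\end{proposition}
\begin{proof}
The case $\ell=0$ follows from \eqref{eq:tail}. Let $\ell\ge1$ and condition on all $d_k,i_k$ with $k<\ell$. This fixes the run on $\Pi_{\ell-1}$, to which $B_r,t_r,\tau_r$ now refer. Let $h$ be the first $r$ with $t_r\in I_{\ell-1}$ and $i_\ell\in B_r$. If there is none, put $h=\tau_h=\infty$. The index $h$ depends on $i_\ell$ but not on $d_\ell$. Since $i_\ell\in B_r$ with probability at most $|B_r|/M$,
\begin{equation}
\label{eq:hit}
\mathbb E\,e^{-4\tau_h/M}\le W_{\ell-1}/M .
\end{equation}
For $r<h$, either $i_\ell\notin B_r$, or $p_\ell$ and $p_\ell'$ vanish at $t_r$. In both cases the $r$-th query has the same point and the same answer on $\Pi_\ell$. So the run on $\Pi_\ell$ asks the same queries up to and including query $h$.

Now fix $i_\ell$ and $r\le h$. We claim that the point of query $r$ on $\Pi_\ell$ lies in $I_\ell$ for at most two values of $d_\ell$, and for none if $t_r\notin I_{\ell-1}$. This is clear when the point remains $t_r$, because the eight intervals are disjoint subsets of $I_{\ell-1}$. It remains to treat $r=h$ and a query of the form \eqref{eq:strong}. With the losses of $\Pi_{\ell-1}$, let
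\[
\Phi(t)=\sum_{i\in B_h}w_if_i'(t)+\kappa t-\gamma .
\]
On $I_{\ell-1}$, the derivatives with $i>m$ are affine by \eqref{eq:core}, and the others are convex. So $\Phi$ is convex on $I_{\ell-1}$. If the point $t(d)$ obtained for $d_\ell=d$ lies in the corresponding interval $I_\ell$, then \eqref{eq:core} gives
\[
\Phi(t(d))=w_{i_\ell}n\,\delta^\ell\omega(d),\qquad |t(d)-s_{\ell-1}-d\delta^\ell|\le\delta^\ell/10 .
\]
Suppose that this holds for three digits $d<d'<d''$. Since $\omega(k)-\omega(k-1)=2^{8-k}$, we get
\[
\frac{\Phi(t(d'))-\Phi(t(d))}{t(d')-t(d)}\ge\frac{w_{i_\ell}n\,2^{8-d'}}{1.2}
>\frac{w_{i_\ell}n\,2^{7-d'}}{0.8}\ge\frac{\Phi(t(d''))-\Phi(t(d'))}{t(d'')-t(d')} .
\]
This contradicts convexity and proves the claim.

By the claim, the queries $r\le h$ contribute at most $\frac28W_{\ell-1}$ to the conditional expectation of $W_\ell$. By \eqref{eq:tail}, applied to the run on $\Pi_\ell$, and by \eqref{eq:hit}, the later queries contribute at most $\frac14W_{\ell-1}$. So the conditional expectation is at most $W_{\ell-1}/2$, and the result follows by induction.
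\end{proof}

\begin{theorem}
\label{thm:lower}
Let $n\ge16$. Suppose that a randomized algorithm returns the solution of \eqref{prob:iso} with probability at least $2/3$ whenever Assumption \ref{ass:smooth} holds. Then, on some such instance, its expected query cost is at least $n\lfloor\log_8(n/2)\rfloor/128$.
\end{theorem}
\begin{proof}
Fix the random choices of the algorithm, and define $h$ as above for $\ell=L$. If $h<\infty$, then $\tau_h\le Q$. Markov's inequality, \eqref{eq:hit} and Proposition \ref{prop:decay} give
\[
\Pr(h<\infty)\le e^{4Q/M}\,\frac{\mathbb E\,W_{L-1}}{M}\le\frac12\Big(\frac{\sqrt e}{2}\Big)^{L}<\frac5{12}.
\]
The event $h=\infty$ is independent of $d_L$, and on it the stopped runs on $\Pi_L$ and $\Pi_{L-1}$ coincide. By Lemma \ref{lem:solution}, an output of this run is correct for at most one of the eight values of $d_L$. So the algorithm is correct within cost $Q$ with probability at most $\frac5{12}+\frac18=\frac{13}{24}$.

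Now average over the random choices of the algorithm. Its cost exceeds $Q$ with probability at least $\frac23-\frac{13}{24}=\frac18$. Its expected cost on the random instance is therefore at least $Q/8\ge nL/128$.
\end{proof}

\section{Nonsmooth losses and graphs of bounded treewidth}
\label{sec:tw}
We now let $G$ be any directed graph whose underlying graph has treewidth at most a constant $w$. The losses are only assumed to be convex and level-bounded, and we compute the smallest solution $x^*$ of Lemma \ref{lem:level}. Constants in this section depend on $w$.

A rooted tree decomposition of width at most $k:=3w+2$ and depth $\cO(\log n)$ can be computed in $\cO(n)$ time \cite{Bod,BH}. Assign each node to the highest bag that contains it. Arrange the nodes assigned to each bag in a chain, and link these chains as the bags are linked. We obtain a rooted forest on $V$, of depth $\cO(\log n)$, in which every edge of $G$ joins a node to one of its ancestors. Let $D_v$ consist of $v$ and its descendants, and let $N_v$ be the set of neighbors of $D_v$ outside $D_v$. Then $N_v$ consists of proper ancestors of $v$ that lie in the bag to which $v$ is assigned. In particular, $|N_v|\le k$. We store each edge at its lower end, so each node holds at most $k$ edges.

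We replace each infinite weight by a symbol $H$ larger than all real numbers. Thus $\Gamma_t$ takes values in $\mathbb ZH+\Re$, ordered lexicographically. Since $\Gamma_t(\emptyset)=0$, the sets $S_t$ do not change, and \eqref{eq:submod} remains valid. For $\sigma\subseteq N_v$, let $S_t(v,\sigma)$ be the smallest minimizer of $\Gamma_t(X\cup\sigma)$ over $X\subseteq D_v$.

\begin{lemma}
\label{lem:local}
The sets $S_t(v,\sigma)$ have the following properties.
\begin{enumerate}[(a)]
\item If $s\le t$ and $\sigma'\subseteq\sigma\subseteq N_v$, then $S_t(v,\sigma')\subseteq S_s(v,\sigma)$.
\item Let $R\subseteq V\setminus D_v$, and let $Z$ be the smallest minimizer of $\Gamma_t$ among the sets having a prescribed intersection with $R$. Then $Z\cap D_v=S_t(v,Z\cap N_v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply \eqref{eq:submod} to $X=S_s(v,\sigma)\cup\sigma$ and $Y=S_t(v,\sigma')\cup\sigma'$. The optimality of $X$ gives $\Gamma_s(X\cup Y)\ge\Gamma_s(X)$, so $\Gamma_t(X\cap Y)\le\Gamma_t(Y)$. The minimality of $Y$ then gives $Y\subseteq X$. Part (b) holds because $\Gamma_t(X\cup(Z\setminus D_v))-\Gamma_t(X\cup(Z\cap N_v))$ does not depend on $X\subseteq D_v$.
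\end{proof}

Put $S_{-\infty}=V$ and $S_{+\infty}=\emptyset$. A call of the algorithm has endpoints $-\infty\le a<b\le+\infty$ and works on the nonempty set
\[
U=S_a\setminus S_b=\{i\mid a<x_i^*\le b\}.
\]
It stores the arcs inside $U$, the forest induced on $U$ by the ancestor relation, the sets $N_v\cap U$ for $v\in U$, and the numbers
\[
\beta_i=\sum_{j\notin S_a}c_{i,j}-\sum_{j\in S_b}c_{j,i},\qquad i\in U,
\]
where $j$ ranges over the neighbors of $i$. These numbers account for all arcs between $U$ and its complement.

A pair $(v,\sigma)$ with $\sigma\subseteq N_v$ is {\it admissible} if $S_b\cap N_v\subseteq\sigma\subseteq S_a$. It is then specified by $v$ and $\sigma\cap U$. For an admissible pair, Lemma \ref{lem:local}(a), together with part (b) for $R=\emptyset$, gives
\begin{equation}
\label{eq:sandwich}
S_b\cap D_v\subseteq S_t(v,\sigma)\subseteq S_a\qquad\text{for all real }t\in[a,b].
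\end{equation}

An admissible pair with $v\in U$ is {\it decided} if we have recorded either that $v\in S_t(v,\sigma)$ for all real $t\in[a,b)$, or that this holds for no such $t$. Otherwise it is {\it open}. An open pair $(v,\sigma)$ is {\it ready} if no proper descendant of $v$ has an open pair. Ready pairs play the role of the tests of Section \ref{sec:alg}.

\begin{proposition}
\label{prop:ready}
For a ready pair $(v,\sigma)$, one can compute at cost $\cO(|D_v\cap U|)$ a critical value $\theta\in[a,b]$ such that, for real $t\in[a,b)$, we have $v\in S_t(v,\sigma)$ if and only if $t<\theta$.
\end{proposition}
\begin{proof}
Fix such a $t$. Let $Z_0$ and $Z_1$ be the smallest minimizers of $\Gamma_t$ among the sets whose intersection with $(V\setminus D_v)\cup\{v\}$ is $\sigma$ and $\sigma\cup\{v\}$, respectively. For a child $u$ of $v$ in the full forest, we have $N_u\subseteq N_v\cup\{v\}$. Since $v\in U$, the pairs $(u,Z_0\cap N_u)$ and $(u,Z_1\cap N_u)$ are admissible. Lemma \ref{lem:local} and \eqref{eq:sandwich} now show that $Z_0\subseteq Z_1$, and that both sets agree with $S_a$ on $D_v\setminus U$.

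Let $Z$ be either of them, and let $u\in U$ be a proper descendant of $v$. By Lemma \ref{lem:local}(b), $u\in Z$ if and only if $u\in S_t(u,Z\cap N_u)$. The pair $(u,Z\cap N_u)$ is admissible, and hence decided. So one pass down $D_v\cap U$ determines $Z$ from the records, and the result does not depend on $t$.

Put $B=Z_1\setminus Z_0\subseteq D_v\cap U$ and $\gamma=C(Z_0)-C(Z_1)$. The number $\gamma$ involves only arcs with an end in $B$, so it is found at cost $\cO(|D_v\cap U|)$ from the stored arcs and the $\beta_i$. Now $v\in S_t(v,\sigma)$ if and only if $\Gamma_t(Z_1)<\Gamma_t(Z_0)$, that is, if and only if $\sum_{i\in B}f_i'(t)<\gamma$. If the coefficient of $H$ in $\gamma$ is positive or negative, take $\theta=b$ or $\theta=a$, respectively. Otherwise, by right-continuity, the condition is $t<\rho(B,\gamma)$, and we take the projection of $\rho(B,\gamma)$ onto $[a,b]$.
\end{proof}

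\begin{theorem}
\label{thm:tw}
Fix $w$. If the underlying graph of $G$ has treewidth at most $w$ and every $f_i$ is convex and level-bounded, then the smallest solution of \eqref{prob:main} can be computed deterministically at cost $\cO(n\log n)$.
\end{theorem}
\begin{proof}
Give the pair $(v,\sigma)$ the weight $\Lambda^{\dep(v)}$, where $\Lambda=2^k+1$ and the depth is taken in the full forest. Start with $a=-\infty$, $b=+\infty$ and all pairs open.

Suppose that a call has no open pair. By Lemma \ref{lem:local}(b), applied from the roots downward, $S_t$ is the same for all real $t\in[a,b)$, and so it equals $S_a$. Hence $x_i^*=b$ for all $i\in U$, and the call returns these values.

Otherwise, compute the critical values of all ready pairs, and let $\alpha$ be a weighted median of them. If $\alpha\in\{a,b\}$, then $S_\alpha\cap U$ is already known. If not, find it by minimizing $\Gamma_\alpha(S_b\cup X)$ over $X\subseteq U$. This is done by dynamic programming on the induced forest, with tables indexed by the subsets of $N_v\cap U$ and ties broken toward exclusion. Then recurse on the endpoints $(a,\alpha)$ and $(\alpha,b)$, omitting a call whose node set is empty. A pair that is admissible in a new call was admissible in the old one, and its record remains valid. In addition, the ready pairs with $\theta\ge\alpha$ are no longer open in the first call, and those with $\theta\le\alpha$ are no longer open in the second.

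No node with a ready pair is a proper ancestor of another, so their sets $D_v$ are disjoint. By Proposition \ref{prop:ready}, all the critical values cost $\cO(|U|)$. So do the weighted median, the dynamic program, and the preparation of the data for the two new calls. Thus each level of the recursion costs $\cO(n)$.

It remains to bound the depth. Let $W$ be the total weight of the open pairs of a call. An open pair that is not ready lies at a proper ancestor of some node $v$ with a ready pair. The pairs at the proper ancestors of $v$ weigh at most
\[
2^k\sum_{0\le j<\dep(v)}\Lambda^j<\Lambda^{\dep(v)}
\]
in total. So the ready pairs weigh at least $W/2$. By the choice of $\alpha$, the open pairs of each new call weigh at most $3W/4$. Initially $W\le 2^kn\Lambda^{\cO(\log n)}$, and every pair weighs at least $1$. Hence the depth is $\cO(\log n)$.
\end{proof}

\begin{remark}
For least squares, a block query is an average and takes $\cO(|B|)$ arithmetic operations. Theorem \ref{thm:tw} therefore solves least squares isotonic regression and total variation denoising on graphs of bounded treewidth in $\cO(n\log n)$ arithmetic operations, with no oracle.
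\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have reduced the $\cO(n^3)$ bound of \cite{CLS} for problem \eqref{prob:main} to $\cO(n\log n)$, while paying for every term of every univariate subproblem. In this model the bound is optimal, even on a chain and even with randomization. It continues to hold for nonsmooth losses and for graphs of bounded treewidth. The lower bound relies on black-box losses, and it does not exclude faster algorithms for explicit families such as least squares.

\section{Appendix}
\subsection{An illustration of the PSRA}
We run Algorithm \ref{alg:main} on the example of \cite{CLS}. The edges are $(1,2),(1,3),(3,4),(3,5)$. The derivatives $f_1',\ldots,f_5'$ are $t-4$, $t-2$, $t-2$, $t-8$ and $2t+t^3$, and the arc weights are
\[
c_{1,2}=c_{3,1}=+\infty,\qquad c_{2,1}=c_{1,3}=c_{3,4}=0,\qquad c_{4,3}=4,\qquad c_{3,5}=c_{5,3}=3.
\]
\begin{enumerate}[(i)]
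\item We take the tests at the leaves $2$, $4$ and $5$ with the arcs $(2,1)$, $(4,3)$ and $(3,5)$. Their critical values are $2$, $4$ and $1$, so $\alpha=2$. The component $\{1,2,3,4\}$ is high and $\{5\}$ is low. Deleting the edge between them gives $\beta_3=3$ and $\beta_5=-3$. The test at leaf $2$ makes the arc $(2,1)$ infinite, so nodes $1$ and $2$ are contracted.
\item The low component is a single node, and $2t+t^3=3$ gives $x_5^*=1$.
\item The high component is a path with nodes $\{1,2\}$, $\{3\}$ and $\{4\}$. The tests with the arcs leaving its two leaves have critical values $3$ and $4$. Taking $\alpha=3$ gives $x_1^*=x_2^*=x_3^*=3$, and it leaves node $4$ with $\beta_4=4$.
\item Finally, $t-8=-4$ gives $x_4^*=4$.
\end{enumerate}
The output is $x^*=(3,3,3,4,1)$, in agreement with \cite{CLS}.

\end{document}
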